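# The dependence on ε in embedding subsets of the sphere into arbitrary normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $0<\varepsilon<1/2$ and $\log n\ge C\varepsilon^{-2}\log^2(1/\varepsilon)$. We show that every set of Euclidean unit vectors whose squared Gaussian width is at most $c\varepsilon\log n/\log(1/\varepsilon)$ can be mapped linearly into any $n$-dimensional normed space with all norms preserved up to $1\pm\varepsilon$. The previous estimate, due to Schechtman, has order $\varepsilon^2\log n$. For small $\varepsilon$ the new estimate is best possible up to the factor $\log(1/\varepsilon)$. Thus the logarithmic dependence on $\varepsilon$ now known in Dvoretzky's theorem does not extend to general sets.

## 1 Introduction

For a nonempty set $T\subset\mathbb R^m$ and a real normed space $X$ put

$$E_T^*=\mathbb E\sup_{t\in T}|\langle g,t\rangle|,\qquad E(X)=\sup\{\mathbb E\|ug\|:\ k\in\mathbb N,\ u:\ell_2^k\to X,\ \|u\|\le1\}.$$

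Throughout, $g$ is a standard Gaussian vector of the appropriate dimension, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive universal constants whose values may change. We say that $T\subset S^{m-1}$ *$\varepsilon$-embeds* into $X$ if some linear $A:\mathbb R^m\to X$ satisfies $1-\varepsilon\le\|At\|\le1+\varepsilon$ on $T$.

Schechtman [Sc, Theorem 7] proved the following theorem. It contains both Milman's form of Dvoretzky's theorem and the Gaussian case of the Klartag–Mendelson form [KMe] of the Johnson–Lindenstrauss lemma.

**Theorem 1** *If $T\subset S^{m-1}$ and $E_T^*\le c\varepsilon E(X)$, then $T$ $\varepsilon$-embeds into $X$.*

Since $E(X)\ge c\sqrt{\log\dim X}$, it follows that $T$ $\varepsilon$-embeds into every $n$-dimensional space as soon as

$$(E_T^*)^2\le c\varepsilon^2\log n.\tag{1}$$

The other main result of [Sc] is that, when $T$ is a whole sphere, $\varepsilon^2$ may be replaced in (1) by $\varepsilon/\log^2(1/\varepsilon)$. Paouris and Valettas [PV] improved this to $\varepsilon/\log(1/\varepsilon)$, and Klartag and Moshe [KMo] recently reached the optimal $1/\log(1/\varepsilon)$.

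We ask whether the two results of [Sc] can be combined. What is the right dependence on $\varepsilon$ in (1) for an *arbitrary* set $T$?

The results on spheres do not answer this, because mapping $T$ first into a Euclidean space already costs dimension $(E_T^*)^2/\varepsilon^2$. The deviation inequality of [PV] handles finite sets with $\log|T|\le c\varepsilon\log n$, but the logarithm of the size of an $\varepsilon$-net of $T$ may again be of order $(E_T^*)^2/\varepsilon^2$. In fact, Gaussian operators cannot improve (1), whatever position of $X$ is used (Remark 1). To our knowledge, (1) has remained the best estimate for general sets.

**Theorem 2 (Main Theorem)** *There are constants $c,C>0$ with the following property. Let $0<\varepsilon<1/2$ and $\log n\ge C\varepsilon^{-2}\log^2(1/\varepsilon)$. If $T\subset S^{m-1}$ and*

$$(E_T^*)^2\le\frac{c\,\varepsilon}{\log(1/\varepsilon)}\,\log n,$$

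*then $T$ $\varepsilon$-embeds into every $n$-dimensional normed space.*

Since $E_T^*\ge\sqrt{2/\pi}$, condition (1) itself forces $\log n\ge c\varepsilon^{-2}$. Our restriction on $n$ is stronger than this only by a logarithmic factor. The first power of $\varepsilon$ in Theorem 2 is the correct one:

**Theorem 3** *For $0<\varepsilon\le1/100$ and $n\ge2$ there is a spherical cap $T$ with $(E_T^*)^2\le C(1+\varepsilon\log n)$ which does not $\varepsilon$-embed into $\ell_\infty^n$.*

The proof of Theorem 2 starts from the dichotomy used in [Sc]: either Theorem 1 applies, or $X$ contains a large isomorphic copy of $\ell_\infty^N$. Passing to an almost isometric copy of a smaller $\ell_\infty$, as is done there, costs a factor $\varepsilon$ in the logarithm of the dimension. By Theorem 3, embedding $T$ into that copy costs another, which would bring us back to (1). We therefore work in the isomorphic copy itself.

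In Section 2 we construct a random row whose marginals in all directions of $T$ resemble those of a Euclidean ball of dimension about $(E_T^*)^2/\varepsilon$. For whole spheres, related choices of rows appear in [BL], [Fr] and [GLPT].

In Section 3 we find blocks of the basis on which sums with such coefficients have a very concentrated norm, although the norm has no symmetry. The argument draws on James' blocking method [Ja] and on the use of random blocks in [AmM].

Section 4 contains the proofs of Theorems 2 and 3.

## 2 Rows with almost identical marginals

In this section and the next, $1/\varepsilon$ is an integer and $\varepsilon\le1/200$.

For symmetric random variables write $\eta\prec\eta'$ if $P(|\eta|\ge\tau)\le P(|\eta'|\ge\tau)$ for all $\tau>0$. For $0<\rho\le1$, let $\xi^{(\rho)}$ denote the product of $\xi$ and an independent $\{0,1\}$-valued variable of mean $\rho$.

**Lemma 1** *Let $T\subset S^{d-1}$, $w\ge\max\{1,E_T^*\}$ and $D=225w^2/\varepsilon$. Let $\xi$ be symmetric, with $P(|\xi|\ge\tau)=(1-\tau^2)_+^{D/2}$. There is a symmetric random vector $a\in\mathbb R^d$, with $|a|\le6\sqrt d$, such that*

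$$(1-\varepsilon)\,\xi^{(1/\Gamma)}\prec\langle a,t\rangle\prec\xi\qquad\text{for all }t\in T,$$

*where $\Gamma=\varepsilon^{-2}e^{Cw^2}$.*

**Proof:** Put $p(y)=\sup_{t\in T}|\langle y,t\rangle|$. We add up Gaussian measures of different variances, each restricted to a thin shell of $p$. For $\lambda\in\{\varepsilon,2\varepsilon,\dots,1\}$ set

$$h=\sqrt{1-\lambda},\qquad\sigma=\sqrt{\lambda/D},\qquad\Delta=5w\sigma=\tfrac13\sqrt{\varepsilon\lambda},\qquad b_\lambda=\lambda^{D/2}e^{h^2/2\sigma^2}.$$

Let $\mu_\lambda$ be $b_\lambda$ times the restriction of the law of $\sigma g$ to

$$Q_\lambda=\{y:\ h\le p(y)\le h+\Delta,\ |y|\le6\sqrt d\},$$

and let $\mu=\sum_\lambda\mu_\lambda$. Fix $t\in T$. We claim that

$$\mu_\lambda(|\langle y,t\rangle|\ge\tau)\le(1+\varepsilon-\tau^2)_+^{D/2}\qquad(\tau\ge0).\tag{2}$$

Suppose first that $|\tau-h|\le\Delta$, and put $z=(h^2-\tau^2)/\lambda$. Then $|z|\le3\Delta/\lambda=\sqrt{\varepsilon/\lambda}\le1$. Using $e^z\le1+z+z^2$ we get

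$$b_\lambda e^{-\tau^2/2\sigma^2}=(\lambda e^z)^{D/2}\le(\lambda+\lambda z+\lambda z^2)^{D/2}\le(1+\varepsilon-\tau^2)^{D/2}.\tag{3}$$

This gives (2), since $P(|\langle g,t\rangle|\ge r)\le e^{-r^2/2}$.

If $\tau>h+\Delta$, the left side of (2) vanishes. Finally, let $\tau<\tau_0:=h-\Delta$. The function $p$ is 1-Lipschitz and $\mathbb Ep(g)\le w$, so Gaussian concentration bounds the total mass of $\mu_\lambda$ by

$$b_\lambda P(p(g)\ge h/\sigma)\le b_\lambda e^{-(h/\sigma-w)^2/2}\le b_\lambda e^{-\tau_0^2/2\sigma^2}.$$

Applying (3) at $\tau_0$ completes the proof of (2).

For a lower estimate write $g=\gamma t+g'$, where $g'\perp t$ is independent of $\gamma$. Jensen's inequality gives $\mathbb Ep(g')\le w$. Hence, with probability at least $1/2$, both $p(g')\le4w$ and $|g'|\le4\sqrt d$. If in addition $h/\sigma\le\gamma\le h/\sigma+1$, then $\sigma g\in Q_\lambda$ and $\langle\sigma g,t\rangle\ge h$. Now $P(r\le\gamma\le r+1)\ge ce^{-r^2/2}/(1+r)$ for $r\ge0$, and $h/\sigma\le15w/\varepsilon$. Therefore

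$$\mu_\lambda(|\langle y,t\rangle|\ge h)\ge\frac{c\varepsilon}{w}\lambda^{D/2}.$$

Given $0<\tau<\sqrt{1-\varepsilon}$, take the largest admissible $\lambda\le1-\tau^2$. Then $h\ge\tau$ and $\lambda\ge1-\varepsilon-\tau^2$. Thus, for all $\tau>0$,

$$\mu(|\langle y,t\rangle|\ge\tau)\ge\frac{c\varepsilon}{w}(1-\varepsilon-\tau^2)_+^{D/2}.\tag{4}$$

By (2), the total mass of $\mu$ is at most $M=\varepsilon^{-1}(1+\varepsilon)^{D/2}$. Complete $\mu/M$ to a probability measure by an atom at $0$. Let $y$ have this law and put $a=y/\sqrt{1+\varepsilon}$. Summing (2) over $\lambda$ gives $\langle a,t\rangle\prec\xi$. By (4) and the inequality $(1+\varepsilon)/(1-\varepsilon)\le(1-\varepsilon)^{-2}$,

$$P(|\langle a,t\rangle|\ge\tau)\ge\frac{c\varepsilon^2}{w}\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{D/2}\Big(1-\frac{\tau^2}{(1-\varepsilon)^2}\Big)_+^{D/2}.$$

Since $\varepsilon D=225w^2$ and $w\ge1$, the product of the first two factors is at least $\varepsilon^2e^{-Cw^2}$. ∎

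## 3 Concentration in spaces isomorphic to $\ell_\infty^N$

Throughout this section we fix:

- a norm on $\mathbb R^N$, $N\ge3$, with $\|x\|_\infty\le\|x\|\le\varepsilon^{-1}\|x\|_\infty$;
- a symmetric variable $\xi$ with $|\xi|\le1$ and $P(|\xi|\ge1-\varepsilon)\ge q>0$;
- an integer $K\ge1/\varepsilon$.

Put

$$B=\Big\lceil64\varepsilon^{-4}\Big(K+\log\frac{2N+1}{\varepsilon}\Big)\Big\rceil,\qquad k=B^{1/\varepsilon}.$$

A *system* is a family $\mathbf x=(x_i)_{i\in I}$ of disjointly supported nonzero vectors in $\{0,\pm1\}^N$. Then $|I|\le N$, and every functional $\varphi$ of norm at most one satisfies

$$\sum_{i\in I}|\varphi(x_i)|\le1/\varepsilon.\tag{5}$$

We write $\mathbf x\setminus W$ for $(x_i)_{i\in I\setminus W}$. With $\xi_i^{(\rho)}$ independent copies of $\xi^{(\rho)}$, define

$$F_\rho(\mathbf x)=\mathbb E\Big\|\sum_{i\in I}\xi_i^{(\rho)}x_i\Big\|,\qquad F_\rho^+(\mathbf x)=\max\ \mathbb E\Big\|\sum_{i\in S}\pm x_i+\sum_{i\in I\setminus S}\xi_i^{(\rho)}x_i\Big\|.$$

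The maximum is over all $S\subset I$ with $|S|\le k$ and all choices of signs. Clearly $F_\rho\le F_\rho^+$. By convexity, if $I$ is nonempty the maximum is attained with $S$ nonempty.

We use two standard facts. The first is the *contraction principle*: if $(\eta_i)$ and $(\eta_i')$ are sequences of independent symmetric variables with $\eta_i\prec\eta_i'$, then

$$\mathbb E\Big\|z+\sum\eta_ix_i\Big\|\le\mathbb E\Big\|z+\sum\eta_i'x_i\Big\|\qquad\text{for every }z.$$

It holds because an even convex function on $\mathbb R$ is nondecreasing on $[0,\infty)$.

The second is the Talagrand–Ledoux inequality (see [BLM, Theorem 6.10]). If $\eta$ has independent coordinates in $[-1,1]$ and $\Phi$ is convex and $b$-Lipschitz for the Euclidean norm, then

$$P(\Phi(\eta)>\mathbb E\Phi(\eta)+r)\le e^{-r^2/16b^2}\qquad(r>0).\tag{6}$$

The first lemma shows that $F^+_\rho$ controls the upper tail.

**Lemma 2** *Let $\mathbf x$ be a system with $H=F^+_\rho(\mathbf x)\ge1/2$. If $\eta_i$ are independent and symmetric, with $\eta_i\prec\xi^{(\rho)}$, then*

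$$P\Big(\Big\|\sum\eta_ix_i\Big\|>(1+3\varepsilon)H\Big)\le e^{-K}.$$

**Proof:** Let $0\le j<1/\varepsilon$ be an integer and let $v=\sum_{i\in S}\pm x_i$, where $|S|\le B^j$. Define

$$\Phi_{j,v}(\theta)=\sup\Big(\varphi(v)+\sum_{i\notin S}\theta_i\psi_i\Big).$$

The supremum is over functionals $\varphi$ of norm at most one and $\psi\in\mathbb R^{I\setminus S}$ such that

$$\sum_{i\notin S}\psi_i^2\le\varepsilon^{-2}B^{-j-1},\qquad\sum_{i\notin S}|\varphi(x_i)-\psi_i|\le\varepsilon H.\tag{7}$$

We first show that

$$\Big\|\sum\theta_ix_i\Big\|\le\max_{j,v}\Phi_{j,v}(\theta)+\varepsilon H\qquad(\theta\in[-1,1]^I).\tag{8}$$

Let $\varphi$ be a norming functional for $\sum\theta_ix_i$, and rank the numbers $|\varphi(x_i)|$ in decreasing order. By contraction, a signed sum of at most $k$ of the $x_i$ has norm at most $H$. So the $k$ largest of these numbers add up to at most $H$. Hence, for some $j<1/\varepsilon$, those with rank in $(B^j,B^{j+1}]$ add up to at most $\varepsilon H$.

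Let $S$ consist of the indices of rank at most $B^j$, and choose the signs in $v$ to be those of $\varphi(x_i)$. For $i\notin S$ put $\psi_i=\varphi(x_i)$ if the rank of $i$ exceeds $B^{j+1}$, and $\psi_i=0$ otherwise. By (5), $|\psi_i|\le\varepsilon^{-1}B^{-j-1}$ and $\sum|\psi_i|\le\varepsilon^{-1}$. So (7) holds, and (8) follows.

Each $\Phi_{j,v}$ is convex and has Lipschitz constant at most $\varepsilon^{-1}B^{-(j+1)/2}$. By (7) and contraction,

$$\mathbb E\Phi_{j,v}(\eta)\le\mathbb E\Big\|v+\sum_{i\notin S}\eta_ix_i\Big\|+\varepsilon H\le(1+\varepsilon)H.$$

For each $j$ there are at most $(2N+1)^{B^j}$ choices of $v$. By (6) and (8), the probability in the lemma is at most

$$\sum_{j<1/\varepsilon}(2N+1)^{B^j}e^{-\varepsilon^4B^{j+1}/64}\le\sum_{j<1/\varepsilon}(\varepsilon e^{-K})^{B^j}\le e^{-K}.\qquad∎$$

We want a system for which $F_\rho^+$ is close to $F_\rho$. If it is not, we can merge each of many favourable signed sums into a single vector, and so increase $F_\rho$. For this step to be repeatable, the gain has to survive the deletion of some vectors.

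**Lemma 3** *Let $R$ be an integer with $R\rho q\ge1$. Suppose that $F_\rho^+(\mathbf x\setminus W)\ge H\ge1/2$ whenever $|W|\le4k\varepsilon^{-4}R$. Then there is a system $\mathbf x'$ such that $F_\rho(\mathbf x'\setminus W')\ge(1-10\varepsilon)H$ whenever $|W'|\le R$.*

**Proof:** Put $J=2R/\varepsilon^2$. For $j=1,\dots,J$ we choose inductively a set $S_j\subset I$ with $1\le|S_j|\le k$, a vector $v_j=\sum_{i\in S_j}\pm x_i$, and numbers $c_{j,i}\ge0$ with $\sum_ic_{j,i}\le1/\varepsilon$. At step $j$ let

$$W_j=\bigcup_{l<j}S_l\ \cup\ \Big\{i:\ \sum_{l<j}c_{l,i}\ge\varepsilon/k\Big\}.$$

Then $|W_j|\le Jk+Jk\varepsilon^{-2}\le4k\varepsilon^{-4}R$. By assumption we can choose $S_j\subset I\setminus W_j$ and $v_j$ so that, with $I_j=I\setminus(W_j\cup S_j)$,

$$\mathbb E\Big\|v_j+\sum_{i\in I_j}\xi_i^{(\rho)}x_i\Big\|\ge H.$$

Let $\varphi_j$ be a measurable choice of norming functional for this random vector. Put $c_{j,i}=\mathbb E|\varphi_j(x_i)|$ for $i\in I_j$, and $c_{j,i}=0$ otherwise. The required bound on $\sum_ic_{j,i}$ follows from (5).

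The sets $S_j$ are disjoint; let $S$ be their union. An index which enters some $W_j$ stays in all the later ones. Consequently,

$$\sum_jc_{j,i}\le\frac\varepsilon k+\frac1\varepsilon\le\frac2\varepsilon\quad(i\in I),\qquad\qquad\sum_jc_{j,i}\le\frac\varepsilon k\quad(i\in S).\tag{9}$$

For the second inequality, note that if $i\in S_l$ then $i\notin W_l$, and $c_{j,i}=0$ for all $j\ge l$.

Let $\mathbf x'$ consist of $v_1,\dots,v_J$ and the $x_i$ with $i\notin S$. Delete any $R$ or fewer of its members. Let $U\subset I$ be the union of $S$ and the set of indices of the deleted $x_i$. By (9),

$$\sum_j\sum_{i\in U}c_{j,i}\le Jk\cdot\frac\varepsilon k+\frac{2R}\varepsilon=2\varepsilon J.$$

Call $j$ *good* if $v_j$ was not deleted and $\sum_{i\in U}c_{j,i}\le4\varepsilon$. There are at least $J/2-R\ge J/4$ good indices. For each of them, testing against $\varphi_j$ gives

$$\mathbb E\Big\|v_j+\sum_{i\in I_j\setminus U}\xi_i^{(\rho)}x_i\Big\|\ge H-4\varepsilon.\tag{10}$$

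In the sum defining $F_\rho(\mathbf x'\setminus W')$, condition on the absolute values of the coefficients of the $v_j$. Except with probability $e^{-\rho qJ/4}\le\varepsilon$, some good $v_j$ has a coefficient of absolute value at least $1-\varepsilon$. In that case contraction, symmetry and (10) show that the conditional expectation of the norm is at least $(1-\varepsilon)(H-4\varepsilon)$. Hence

$$F_\rho(\mathbf x'\setminus W')\ge(1-\varepsilon)^2(H-4\varepsilon)\ge(1-10\varepsilon)H.\qquad∎$$

We can now prove the concentration result. It also absorbs the factor $\Gamma$ lost in Lemma 1.

**Proposition 1** *Let $\Gamma\ge1$ and assume, with a sufficiently large universal $C$, that*

$$\log N\ge\log\frac1q+\frac{C\log(1/\varepsilon)}{\varepsilon}\Big(\log\Gamma+\frac{\log(K\log N)}{\varepsilon}\Big).\tag{11}$$

*Then there are a system $\mathbf y=(y_i)_{i\in I}$ and numbers $0<\rho\le1$ and $V\ge1/2$ with the following property. Whenever $\eta_i$ are independent and symmetric, with $(1-\varepsilon)\xi^{(\rho/\Gamma)}\prec\eta_i\prec\xi^{(\rho)}$,*

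$$P\Big(\Big|\,\Big\|\sum\eta_iy_i\Big\|-V\Big|>110\varepsilon V\Big)\le e^{-K/4}.$$

**Proof:** Put $\Lambda=\lceil4k\varepsilon^{-4}\Gamma K\rceil$ and $s=\lceil3\varepsilon^{-1}\log(2/\varepsilon)\rceil$. For $0\le j\le s$ define

$$R_j=\lceil1/q\rceil\Lambda^{s-j},\qquad\rho_j=\Lambda^{j-s},\qquad V_j=\max_{\mathbf x}\ \min_{|W|\le R_j}F_{\rho_j}(\mathbf x\setminus W).$$

The maximum is over the finitely many systems. Note that $R_j\rho_jq\ge1$. Since $\log\Lambda\le\log\Gamma+C\varepsilon^{-1}\log(K\log N)$, condition (11) ensures that $N\ge2R_0$.

Clearly $V_j\le1/\varepsilon$. If at most $R_j$ vectors are deleted from the unit vector basis, at least $R_j$ remain. Therefore

$$V_j\ge(1-\varepsilon)(1-e^{-R_j\rho_jq})\ge1/2.$$

As $(1+\varepsilon)^s>2/\varepsilon$, there is a $j<s$ with $V_{j+1}\le(1+\varepsilon)V_j$.

Fix this $j$, put $\rho=\rho_{j+1}$, and let $\mathbf x$ attain $V_j$. Among the sets $W$ with $|W|\le R_j$, choose one minimizing $F^+_\rho(\mathbf x\setminus W)$. Put $\mathbf y=\mathbf x\setminus W$ and $V=F_\rho^+(\mathbf y)$. Then $V\ge F_{\rho_j}(\mathbf y)\ge V_j\ge1/2$.

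Lemma 3 applies to $\mathbf x$ with $R=R_{j+1}$ and $H=V$, and gives $V_{j+1}\ge(1-10\varepsilon)V$. Since $\rho/(\Gamma K)\ge\rho_j$, we conclude that

$$F_{\rho/(\Gamma K)}(\mathbf y)\ge V_j\ge(1-11\varepsilon)V.\tag{12}$$

Let $I$ now be the index set of $\mathbf y$, and let $Z=\sum_{i\in I}\eta_iy_i$. The upper tail of $\|Z\|$ is bounded by Lemma 2. We deduce the lower tail from the same lemma and (12).

Assign the elements of $I$ independently and uniformly to $K$ classes $I_1,\dots,I_K$. The expectation of $F_{\rho/\Gamma}((y_i)_{i\in I_l})$ is the left side of (12). We may therefore fix a partition for which the average of these $K$ numbers is at least $(1-11\varepsilon)V$. None of them exceeds $V$, so at least $K/2$ of them are at least $(1-22\varepsilon)V$.

Put $Z_l=\sum_{i\in I_l}\eta_iy_i$. For each of these values of $l$, contraction gives $\mathbb E\|Z_l\|\ge(1-23\varepsilon)V$. Apply Lemma 2 with the coefficients outside $I_l$ replaced by zero. Since $\|Z_l\|\le1/\varepsilon$, we get

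$$\mathbb E\big((1+3\varepsilon)V-\|Z_l\|\big)_+\le26\varepsilon V+e^{-K}/\varepsilon\le28\varepsilon V.$$

By Markov's inequality, $\|Z_l\|\ge(1-53\varepsilon)V$ with probability at least $1/2$. The $Z_l$ are independent, so this inequality holds for some $l$ except with probability $2^{-K/2}$.

Each of the vectors $2Z_l-Z$ has the same distribution as $Z$. By Lemma 2, except with probability $(K+1)e^{-K}$, all of them and $Z$ itself have norm at most $(1+3\varepsilon)V$. Outside the two exceptional events we have, for a suitable $l$,

$$(1+3\varepsilon)V\ge\|Z\|\ge2\|Z_l\|-\|2Z_l-Z\|\ge(1-109\varepsilon)V.$$

Finally, $2^{-K/2}+(K+1)e^{-K}\le e^{-K/4}$. ∎

## 4 The dependence on $\varepsilon$ for general sets

We need the following result [Sc, Corollary 1], which rests on the theorem of Alon and Milman [AM].

**Lemma 4** *Let $\|\cdot\|\le|\cdot|$ be a norm on a Euclidean space. Let $e_1,\dots,e_r$ be orthonormal vectors with $\|e_i\|\ge1/2$ and $\mathbb E\|\sum_{i\le r}g_ie_i\|\le L\sqrt{\log r}$. Then their span contains a subspace which is $CL$-isomorphic to $\ell_\infty^N$ for some $N\ge r^{1/4}/(CL)$.*

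**Proof of Theorem 2:** After adjusting the constants, we may assume that $\varepsilon$ is smaller than a universal constant and that $1/\varepsilon$ is an integer. It is also enough to produce a $C\varepsilon$-embedding. Put $w=\max\{1,E_T^*\}\le2E_T^*$. The hypotheses give

$$\log n\ge C_0\Big(\frac{w^2\log(1/\varepsilon)}{\varepsilon}+\frac{\log^2(1/\varepsilon)}{\varepsilon^2}\Big),\tag{13}$$

where $C_0$ can be made as large as we wish. Let $\dim X=n$.

*Reduction of the space.* By Theorem 1 we may assume that

$$E(X)\le Cw/\varepsilon\le C\varepsilon^{-1/2}\sqrt{\log n}.$$

Put $X$ in John's position, so that $\|\cdot\|\le|\cdot|$. The Dvoretzky–Rogers lemma (see [MS]) supplies $\lfloor n/2\rfloor$ orthonormal vectors of norm at least $1/2$. Lemma 4 applies to them with $L=C\varepsilon^{-1/2}$. We may thus replace $X$ by a subspace $(\mathbb R^N,\|\cdot\|)$ with $n^{1/5}\le N\le n$ and

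$$\|x\|_\infty\le\|x\|\le\varepsilon^{-1}\|x\|_\infty.$$

*Reduction of the set.* Let $G$ be a $d\times m$ standard Gaussian matrix, and let $\alpha_d\ge\sqrt d/2$ be the mean length of a standard Gaussian vector in $\mathbb R^d$. We have

$$\mathbb E\sup_{t\in T}\big||Gt|-\alpha_d\big|\le Cw,\qquad\mathbb E\,E^*_{GT}=\alpha_dE_T^*.$$

The first estimate is contained in the proof of Theorem 7 of [Sc]; see also [Go]. The second follows from Fubini's theorem and rotation invariance.

Take $d=\lceil Cw^2/\varepsilon^2\rceil$. By Markov's inequality we can fix $G$ so that $G/\alpha_d$ $\varepsilon$-embeds $T$ into $\ell_2^d$ and $E_{GT}^*\le3\alpha_dw$. It is now enough to embed

$$T'=\{Gt/|Gt|:\ t\in T\}\subset S^{d-1},$$

and this set satisfies $E_{T'}^*\le6w$.

*The embedding.* Apply Lemma 1 to $T'$, with $6w$ in place of $w$, to obtain $D$, $\xi$, $a$ and $\Gamma$. We may take $q=\varepsilon^{D/2}$. Then

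$$\log\frac1q\le\frac{Cw^2\log(1/\varepsilon)}\varepsilon,\qquad\log\Gamma\le C\big(w^2+\log(1/\varepsilon)\big).$$

Let $\delta=\varepsilon^2/(6\sqrt d)$ and choose a $\delta$-net $\mathcal N\subset T'$ with at most $(3/\delta)^d$ points. Put $K=\lceil5d\log(3/\delta)\rceil$. By (13), $1/\varepsilon\le K\le(\log n)^C$. The right side of (11) is therefore at most

$$\frac{Cw^2\log(1/\varepsilon)}\varepsilon+\frac{C\log(1/\varepsilon)\log\log n}{\varepsilon^2}.$$

Since $x/\log x$ is increasing for $x\ge e$, (13) implies

$$\frac{\log n}{\log\log n}\ge\frac{C_0}{4+\log C_0}\cdot\frac{\log(1/\varepsilon)}{\varepsilon^2}.$$

So (11) holds if $C_0$ is large enough. Let $\mathbf y$, $\rho$ and $V$ be given by Proposition 1.

Take copies $a_i$ of $a$ and $\{0,1\}$-valued variables $\beta_i$ of mean $\rho$, all independent, and define

$$At=\frac1V\sum_{i\in I}\beta_i\langle a_i,t\rangle\,y_i.$$

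By Lemma 1, for each $t\in T'$ the variables $\eta_i=\beta_i\langle a_i,t\rangle$ satisfy the assumption of Proposition 1. Since $|\mathcal N|e^{-K/4}<1$, there is a realization with $|\,\|At\|-1|\le110\varepsilon$ for all $t\in\mathcal N$. If $|t-t'|\le\delta$, then

$$\|A(t-t')\|\le\frac1{V\varepsilon}\max_i|a_i|\,\delta\le2\varepsilon.$$

Thus $A$ is a $112\varepsilon$-embedding of $T'$, and $AG/\alpha_d$ is a $C\varepsilon$-embedding of $T$. ∎

For the converse we use the caps

$$T(d,r)=\{(\sqrt{1-|y|^2},\,y):\ y\in\mathbb R^d,\ |y|\le r\}\subset S^d,\qquad0<r<1.$$

They satisfy $E^*_{T(d,r)}\le1+r\sqrt d$.

**Proof of Theorem 3:** Take $T=T(d,r)$ with $r=8\sqrt\varepsilon$ and $d=\lfloor\log_2n\rfloor+2$. Then $(E_T^*)^2\le C(1+\varepsilon\log n)$. By comparing volumes in the $y$ variable, $T$ contains $2^d>2n$ points at mutual distances greater than $4\sqrt\varepsilon$.

Suppose that $A$ $\varepsilon$-embeds $T$ into $\ell_\infty^n$. Then two of these points, $t$ and $t'$, satisfy $\langle a,t\rangle\ge1-\varepsilon$ and $\langle a,t'\rangle\ge1-\varepsilon$ for the same $a$, where $a$ or $-a$ is a row of $A$. Since $(t+t')/|t+t'|\in T$,

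$$2(1-\varepsilon)\le\langle a,t+t'\rangle\le(1+\varepsilon)|t+t'|\le2(1+\varepsilon)\sqrt{1-4\varepsilon}<2(1-\varepsilon),$$

a contradiction. ∎

**Remark 1** Gaussian operators cannot give Theorem 2. Let $w\ge1$ and $T=T(d,w/\sqrt d)$, so that $E_T^*\le2w$. Let $A=uG$, where $G$ is a standard Gaussian matrix and $u\neq0$ is any fixed operator into $\ell_\infty^n$.

The $i$-th row of $A$ is $\sigma_i(\gamma_i,z_i)$, where $\sigma_i\ge0$ and $(\gamma_i,z_i)$ is standard Gaussian in $\mathbb R\times\mathbb R^d$. For large $d$, with probability at least $1-2/n$, we have $|\gamma_i|\le2\sqrt{\log n}$ and $|z_i|\ge\sqrt d/2$ for all $i$. Let $t_0$ be the center of $T$ and choose $i$ with $\|At_0\|_\infty=\sigma_i|\gamma_i|$. Let $t$ be the boundary point of $T$ in the direction $\operatorname{sign}(\gamma_i)z_i$. Then

$$\frac{\|At\|_\infty}{\|At_0\|_\infty}\ge\sqrt{1-\frac{w^2}d}+\frac{w}{4\sqrt{\log n}}.$$

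Letting $d\to\infty$ shows that (1) has the right order for such operators.

**Remark 2** We do not know whether the factor $\log(1/\varepsilon)$ in Theorem 2 is needed, or whether the restriction on $n$ can be removed.
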